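# On Worst-Case Privacy of Posterior Sampling: An Exact Formula for General Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A single draw from a Bayesian posterior can be differentially private with no added noise. Zhou and Liu recently expressed its Rényi privacy loss, for a fixed pair of neighboring datasets, through two exponential moments of the log-likelihood ratio. A privacy guarantee requires the supremum of that expression over the data. We evaluate this supremum exactly over log-concave likelihoods with Lipschitz log-likelihood ratios. The formula holds in every dimension and norm, for every $f$-divergence, and the prior need not be log-concave. It involves only the one-dimensional exponential families obtained by restricting the prior to lines. One fixed model, logistic regression with offsets, realizes the supremum. We deduce that posterior sampling over this class is private exactly when these families have bounded variance, and we find the optimal variance proxy and the optimal universal constant for Gaussian differential privacy. Applications include a threefold improvement for uniform priors, exact Rényi curves for two-component Gaussian mixtures, and a proof that smooth i.i.d. priors give dimension-free privacy only if they are strongly log-concave.

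## 1 Introduction

**Background and Motivation.** One-posterior-sampling (OPS) releases a single draw from the posterior. Its differential privacy (DP) depends on how far the posterior can move when one record changes. Let $P$ and $Q$ be the posteriors of two neighboring datasets, and let $c_1$ be the log-likelihood ratio. The main theorem of Zhou and Liu [1, Theorem 3] states that

$$
D_\alpha(P\|Q)=\log \mathbb E_P\,e^{-c_1}+\frac1{\alpha-1}\log\mathbb E_P\,e^{(\alpha-1)c_1}. \tag{1}
$$

The right side consists of $d$-dimensional integrals that depend on the private data. To obtain guarantees, Zhou and Liu bound it under tail conditions on $c_1$. They verify these conditions in several models, including generalized linear models (GLMs) with bounded score and a Gaussian prior.

Two questions remain. What is the supremum of (1) over the data, and for which priors is it finite? We answer both for the class of log-concave likelihoods with Lipschitz $c_1$, which contains these GLMs.

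**Our Contributions.**

- We replace the pairwise identity (1) by an *exact, data-free formula* for its supremum (Theorem 1). The theorem covers all $f$-divergences, so it also gives the exact $(\varepsilon,\delta)$ curve. Its upper bound extends to unbounded scores (Proposition 2).
- We give a *necessary and sufficient* condition on the prior (Theorem 4). If a scalar $v$ determined by the prior is finite, OPS satisfies concentrated and Gaussian DP. If $v$ is infinite, even ordinary logistic regression fails $(\varepsilon,\delta)$-DP for every finite $\varepsilon$ and every $\delta<1$.
- We compute the privacy loss for priors that are not strongly log-concave, including uniform, Gaussian-mixture and spike-and-slab priors (Section 5).

**Related Work.** Early guarantees for OPS assume bounded log-likelihoods or log-likelihood ratios [2, 3]. Concentrated-DP bounds that use only the range of the ratio were obtained by Cesar and Rogers [4] and made tight by Harrison and Manurangsi [5].

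For convex Lipschitz losses, Minami et al. [6] used strongly log-concave priors, and Geumlek et al. [7] obtained Rényi guarantees for logistic regression. The closest results to ours are those of Gopi, Lee and Liu [8] and of Gopi, Lee, Liu, Shen and Tian [9]. They prove $G/\sqrt m$-Gaussian DP when both posteriors are $m$-strongly log-concave and $c_1$ is $G$-Lipschitz, in the Euclidean norm and in general norms respectively. This bound is attained by Gaussians and remains the calibration in current use [10]. It gives nothing when $m\le0$, whereas our formula is exact for each prior. Gaussian likelihoods, whose scores are unbounded, are studied by direct calculation in [1, 11].

Our proof builds on three known ideas. The first is the localization lemma of Lovász and Simonovits [12], which was brought into privacy by [9]. The second is that an extremal Lipschitz function is affine on the pieces of a balanced decomposition, as in Klartag's needle decomposition [13]. The third is the crossing criterion for the convex order of Karlin and Novikoff [14] and Whitt [15]. We combine them into a reduction that loses nothing for a general prior, and we show that logistic data can generate the extremal pairs.

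## 2 Preliminaries

Throughout, $\Theta\subseteq\mathbb R^d$ is nonempty, open and convex, and $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. The prior density $\pi_0=e^{-V}$ is continuous, positive and bounded on $\Theta$, and zero elsewhere. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

Two datasets $Y,Y'$ are *bounded* neighbors if one record is replaced, and *unbounded* neighbors if one record is added or removed. Their log-likelihood ratio is $c_1(\theta)=\log\{\ell(\theta;Y)/\ell(\theta;Y')\}$. For a probability measure $Q$, let $Q^c$ be the probability measure proportional to $e^cQ$. The posteriors $P$ of $Y$ and $Q$ of $Y'$ then satisfy $P=Q^{c_1}$.

**Definition 1 ($f$-divergence).** For equivalent measures $P,Q$ and a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $\mathsf D_f(P\|Q)=\mathbb E_Qf(dP/dQ)$. Two choices are central.

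- For $\alpha>1$, $f(z)=z^\alpha-1$ gives $e^{(\alpha-1)D_\alpha(P\|Q)}-1$, where $D_\alpha$ is the Rényi divergence.
- For $\varepsilon\ge0$, $f(z)=(z-e^\varepsilon)_+$ gives $\delta_\varepsilon(P\|Q)=\sup_S\{P(S)-e^\varepsilon Q(S)\}$. The case $\varepsilon=0$ is total variation (TV).

Every $\mathsf D_f$ is lower semicontinuous under TV convergence of both arguments. To see this, subtract a supporting line so that $f\ge0$, and apply Fatou's lemma along a subsequence on which the densities converge almost everywhere.

**Definition 2 (Privacy notions [16–19]).** A family of ordered pairs $(P,Q)$ satisfies

- $(\varepsilon,\delta)$-DP if $\delta_\varepsilon(P\|Q)\le\delta$ for all its pairs;
- $\rho$-zero-concentrated DP (zCDP) if $D_\alpha(P\|Q)\le\rho\alpha$ for all its pairs and all $\alpha>1$;
- $\mu$-Gaussian DP (GDP) if $\delta_\varepsilon(P\|Q)\le\sup_z\{\Phi(z+\mu)-e^\varepsilon\Phi(z)\}$ for all its pairs and all $\varepsilon\ge0$.

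OPS satisfies a notion if the family of ordered neighboring posteriors, over datasets of all sizes, does.

## 3 An Exact Framework for Worst-Case Privacy Loss from Posterior Sampling

### 3.1 Admissible Pairs and Line Families

**Definition 3 (Admissible pairs).** For $G>0$, let $\mathcal A_G$ consist of all pairs of probability measures $(Q^c,Q)$ such that

- $Q$ has density proportional to $g\pi_0$ for a log-concave $g:\Theta\to(0,\infty)$, and
- $c$ is $G$-Lipschitz on $\Theta$.

Write $\varepsilon^*(\alpha,G)=\sup_{(P,Q)\in\mathcal A_G}D_\alpha(P\|Q)$.

If the likelihood is positive and log-concave and $c_1$ is $G$-Lipschitz, neighboring posteriors belong to $\mathcal A_G$ in both orders. When each record's score has dual norm at most $L$, as in [1, Proposition 9], this holds with $G=L$ for unbounded neighbors and $G=2L$ for bounded neighbors.

Our lower bounds use *logistic regression with offsets*. A record is $(x,o,y)$ with $\|x\|_*\le R$, $o\in\mathbb R$ and $y\in\{0,1\}$, and

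$$
\Pr(y=1\mid x,o,\theta)=\sigma(x^\top\theta+o),\qquad \sigma(z)=(1+e^{-z})^{-1}.
$$

This model is log-concave with $L=R$. *Ordinary* logistic regression has $o=0$ in every record.

**Definition 4 (Line families).** An oriented line is a pair $\lambda=(\theta_0,u)$ with $\theta_0\in\Theta$ and $\|u\|=1$. On the interval $I_\lambda=\{t:\theta_0+tu\in\Theta\}$, put

$$
w_\lambda(t)=\pi_0(\theta_0+tu),\qquad \Lambda_\lambda(s)=\log\int_{I_\lambda}e^{st}w_\lambda(t)\,dt .
$$

The prior is *light-tailed* if $\Lambda_\lambda(s)<\infty$ for all $\lambda$ and all $s\in\mathbb R$. In that case, $\nu_{\lambda,s}$ denotes the law with density $e^{st-\Lambda_\lambda(s)}w_\lambda(t)$.

### 3.2 Worst-Case Divergence Characterization

**Theorem 1 (Exact worst-case privacy loss).** *Let the prior be light-tailed and let $G>0$. For every $f$-divergence,*

$$
\sup_{(P,Q)\in\mathcal A_G}\mathsf D_f(P\|Q)=\sup_{\lambda,s}\ \mathsf D_f(\nu_{\lambda,s+G}\,\|\,\nu_{\lambda,s}). \tag{2}
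$$

*In particular, for every $\alpha>1$,*

$$
\varepsilon^*(\alpha,G)=\sup_{\lambda,s}\ \frac{\Lambda_\lambda(s+\alpha G)-\alpha\Lambda_\lambda(s+G)+(\alpha-1)\Lambda_\lambda(s)}{\alpha-1}. \tag{3}
$$

*The left side of (2) is unchanged when restricted to neighboring posteriors of logistic regression with offsets. This holds for unbounded neighbors with $R=G$, and for bounded neighbors with $R=G/2$.*

The light-tail assumption excludes only priors for which $\mathcal A_G$ has no DP guarantee, as Theorem 4 will show.

Appendix A.1 contains the proof, which has four steps. Localization first replaces $Q$ by a measure on a segment. A variational argument then passes to a subsegment on which $c$ is affine with slope $G$. Next, a convex-order comparison replaces the remaining log-concave weight by an exponential weight on the whole line. Finally, many logistic records with small covariates concentrate the posterior on any chosen line with any chosen tilt, which gives the reverse inequality.

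The first three steps allow the Lipschitz constant to vary with $\theta$.

**Proposition 2 (Unbounded scores).** *Let the prior be light-tailed, let $h:\Theta\to(0,\infty)$ be continuous, and put $H_\lambda(t)=\int_0^th(\theta_0+t'u)\,dt'$. Suppose that $e^{H_\lambda}$ is $\nu_{\lambda,s}$-integrable for all $\lambda,s$. Let $Q$ be as in Definition 3. Let $c$ satisfy $\mathbb E_Qe^c<\infty$ and $|c(\theta_0+tu)-c(\theta_0)|\le|H_\lambda(t)|$ for all $\lambda$ and $t\in I_\lambda$. Then*

$$
\mathsf D_f(Q^c\|Q)\le\sup_{\lambda,s}\mathsf D_f\big(\nu_{\lambda,s}^{H_\lambda}\,\big\|\,\nu_{\lambda,s}\big).
$$

For continuously differentiable $c$, the increment condition says that $\|\nabla c\|_*\le h$.

**Remark 3 (Sample size).** For the prior $\mathcal N(0,\tau^2I)$ and the Euclidean norm, (3) equals $\alpha G^2\tau^2/2$. This recovers both bounds in [1, Proposition 9]. A logistic record with $x=0$ leaves the posterior unchanged. Hence the worst case at sample size $n$ is nondecreasing in $n$, and with offsets it converges to (2).

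A guarantee that improves with $n$ therefore needs a restriction on the design. Suppose such a restriction makes every likelihood equal to $e^{-\kappa_n}$ times a log-concave function, for a fixed continuous $\kappa_n\ge0$. Then all our upper bounds apply with the prior proportional to $\pi_0e^{-\kappa_n}$.

## 4 DP Guarantees of OPS with Finite Line Variance

Define the *line variance* of a light-tailed prior by

$$
v=\sup_{\lambda,s}\Lambda_\lambda''(s)=\sup_{\lambda,s}\operatorname{Var}(\nu_{\lambda,s}),
$$

and set $v=\infty$ for all other priors.

**Theorem 4 (Characterization of private priors).** *For any $G>0$, the following are equivalent.*

- *(a) $v<\infty$.*
- *(b) $\mathcal A_G$ satisfies $\mu$-GDP for some finite $\mu$.*
- *(c) $\varepsilon^*(\alpha,G)<\infty$ for some $\alpha>1$.*
- *(d) For some finite $\varepsilon$ and some $\delta<1$, OPS for ordinary logistic regression with $R=G$ is $(\varepsilon,\delta)$-DP with respect to changing a single label.*

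*When these conditions hold, the following are also true.*

1. *The optimal variance proxy is $G^2v$. That is, $G^2v$ is the least $\bar\sigma^2$ such that $\log\mathbb E_Qe^{\gamma(c-\mathbb E_Qc)}\le\gamma^2\bar\sigma^2/2$ for all $\gamma\in\mathbb R$ and all $(Q^c,Q)\in\mathcal A_G$.*
2. *The family $\mathcal A_G$ satisfies $(G^2v/2)$-zCDP. More precisely, for every $\alpha>1$,*
$$
\log\cosh\big(G\sqrt{v/2}\big)\le\varepsilon^*(\alpha,G)\le\frac{\alpha G^2v}{2},\qquad \lim_{G\downarrow0}\frac{\varepsilon^*(\alpha,G)}{G^2}=\frac{\alpha v}{2}. \tag{4}
$$
3. *The family $\mathcal A_G$ satisfies $G\sqrt{\pi v/2}$-GDP. No constant smaller than $\sqrt{\pi/2}$ works for all priors and all $G$.*

We prove this in Appendix A.2. Part 1 identifies the best constant that can be supplied to the sub-Gaussian bound of [1, Corollary 8] over this class. The equivalence shows that the class has no separate sub-exponential regime, since any nontrivial guarantee implies zCDP and GDP. Laplace, Student-$t$ and Cauchy priors are not light-tailed, so they give logistic regression no guarantee that is uniform in $n$.

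Part 3 needs its own argument. The conversion from $\rho$-zCDP to $\sqrt{2\rho}$-GDP listed in [1, Proposition 1] would give the constant $1$. The optimality of $\sqrt{\pi/2}$ shows that this conversion does not hold in general.

The line variance can also be estimated without integration.

**Proposition 5 (A geometric criterion).** *Let*

$$
r_0=\sup\Big\{\|\theta-\theta'\|:\ \theta,\theta'\in\Theta,\ \ V(\theta)+V(\theta')-2V\big(\tfrac{\theta+\theta'}2\big)\le1\Big\}.
$$

*Then $v\le5r_0^2$. If the prior is log-concave, then also $v\ge r_0^2/(12e)$.*

Thus convexity of $V$ at large distances suffices for privacy, and no pointwise bound on the Hessian is needed. The proof, in Appendix A.3, uses the Prékopa–Leindler inequality in the manner of Arias-de-Reyna, Ball and Villa [20].

**Example 6 (Exponential-power priors).** Let $V(\theta)=\|\theta\|_2^p+\text{const}$ on Euclidean $\mathbb R^d$. For $p\ge2$, Clarkson's inequality bounds the midpoint gap below by $2\|(\theta-\theta')/2\|_2^p$. Hence $r_0\le2$ and $v\le20$ in every dimension, although the prior is not strongly log-concave when $p>2$. For $1\le p<2$, the gap over a segment of fixed length tends to zero as the segment moves out along a ray, so $v=\infty$.

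## 5 DP Guarantees of OPS with Non-Gaussian Priors

The three propositions of this section are proved in Appendix A.4. For comparison, recall [1, Corollary 5]: if a log-likelihood ratio has range at most $\Delta$, the Rényi divergence is at most

$$
\varepsilon_{\rm ub}(\alpha,\Delta)=\max_{0\le p\le1}\Big\{\log\big(1-p+pe^{-\Delta}\big)+\tfrac1{\alpha-1}\log\big(1-p+pe^{(\alpha-1)\Delta}\big)\Big\}. \tag{5}
$$

### 5.1 Uniform Prior on a Convex Set

**Proposition 7 (Uniform prior).** *Let the prior be uniform on a bounded $\Theta$ of diameter $B$, and put $\Delta=GB$. Then $v=B^2/12$, so $\mathcal A_G$ satisfies $(\Delta^2/24)$-zCDP. Moreover,*

$$
\varepsilon^*(2,G)=2\log\frac{\sinh(\Delta/2)}{\Delta/2}.
$$

Here OPS is the unregularized exponential mechanism for convex losses. Range-based analysis gives $\varepsilon_{\rm ub}(2,\Delta)=2\log\cosh(\Delta/2)$ and a zCDP constant asymptotic to $\Delta^2/8$ [4, 5]. As $\Delta\to0$, the true loss is three times smaller.

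### 5.2 Gaussian-Mixture Prior

**Proposition 8 (Location mixtures).** *Use the Euclidean norm. Let the prior be any mixture of laws $\mathcal N(m,\tau^2I)$ whose centers $m$ lie in a set of diameter $B$. Then*

$$
v\le\tau^2+\frac{B^2}4,\qquad \varepsilon^*(\alpha,G)\le\frac{\alpha G^2\tau^2}{2}+\varepsilon_{\rm ub}(\alpha,GB).
$$

*Both are equalities for two components at distance $B$, with any positive weights.*

For two components, the exact loss is therefore the sum of the Gaussian and bounded-range expressions of [1]. The weights play no role, because the data can compensate for them.

### 5.3 Priors with Independent Coordinates

**Proposition 9 (I.i.d. priors).** *Use the Euclidean norm. Let the $d$ coordinates be independent under the prior, with a common bounded density $e^{-V_1}$, where $V_1\in C^2(\mathbb R)$. Let $\varepsilon_d^*$ be the resulting value of $\varepsilon^*(\alpha,G)$, and put $m=\inf V_1''$.*

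1. *As $d\to\infty$, $\varepsilon^*_d\to\alpha G^2/(2m)$ if $m>0$, and $\varepsilon_d^*\to\infty$ otherwise.*
2. *If $V_1$ is concave on an interval of length $a$, then $\varepsilon_d^*\ge Ga\sqrt{d/24}-\log2$.*
3. *If $V_1(t)-t^2/(2\tau^2)$ is $K$-Lipschitz, then $\varepsilon_d^*\le\alpha G^2\tau^2/2+2GK\tau^2\sqrt d$.*

Among these priors, the strong log-concavity assumed in [6, 8, 9] is thus necessary for a dimension-free guarantee. Example 6 shows that it is unnecessary for dependent coordinates.

A continuous spike-and-slab prior mixes two centered Gaussians in each coordinate. It satisfies the hypothesis of part 3, with $\tau^2$ the slab variance. Whenever it is not log-concave, part 2 also applies, and $\varepsilon_d^*$ has order exactly $\sqrt d$.

## 6 Discussion

For log-concave likelihoods with Lipschitz ratios, the worst-case privacy of OPS is determined by the restrictions of the prior to lines. This gives an exact privacy curve, and a test of whether a prior offers any protection before data are collected.

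The exactness has a specific scope. It concerns the whole class $\mathcal A_G$, or logistic regression with offsets over all sample sizes. Another model in the class, or a fixed $n$, may have a smaller loss. For unbounded scores we prove only the upper bound of Proposition 2, and we do not treat general likelihoods that fail to be log-concave. Exact formulas in these settings, and the rate at which the worst case at size $n$ approaches (2), are left open.

## Appendix

### A.1 Proof of Theorem 1 and Proposition 2

We use the following published result.

**Lemma A.1 (Localization [12]).** *Let $F_+,F_-$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $a,b\in\mathbb R^d$ and a positive affine function $l$ on $(0,1)$ such that*

$$
\int_0^1F_\pm\big((1-t)a+tb\big)\,l(t)^{d-1}dt>0\qquad\text{for both signs.}
$$

A *needle* is a probability measure on a line $\lambda$ with density proportional to $\tilde g w_\lambda$, where $\tilde g\ge0$ is bounded, log-concave and compactly supported in $I_\lambda$. Conditioning a needle on an interval of positive mass gives another needle.

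**Lemma A.2 (Reduction to a needle).** *Let $Q$ be as in Definition 3, and let $c$ be continuous with $\mathbb E_Qe^c<\infty$. If $0<D<\mathsf D_f(Q^c\|Q)$, then some needle $N$ satisfies $\mathsf D_f(N^c\|N)>D$.*

*Proof.* Take increasing compact convex sets $K_j\subset\Theta$ whose interiors exhaust $\Theta$. The functions

$$
\chi_j=\min\{1,\ j\operatorname{dist}(\cdot,\mathbb R^d\setminus K_j)\}
$$

are continuous and log-concave, and they increase to $1$ on $\Theta$. By lower semicontinuity, we may replace $g$ by $\chi_jg$ for a large $j$ and keep $\mathsf D_f(Q^c\|Q)>D$. The density $q$ of $Q$ is now continuous on $\mathbb R^d$, with compact support in $\Theta$.

On this support, $r=e^c/\mathbb E_Qe^c$ lies in $[\beta^{-1},\beta]$ for some $\beta>1$. Let $C$ be a Lipschitz constant of $f$ on $[\beta^{-2},\beta^2]$, and define

$$
F_\pm=\big(f(r)-D\pm C\beta^2(r-1)\big)q .
$$

Both functions are continuous and compactly supported. Both have positive integral, because $\mathbb E_Qr=1$.

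Apply Lemma A.1, and let $N$ be the probability measure on the segment $[a,b]$ with weight $l^{d-1}q$. With $m=\mathbb E_Nr$, the two inequalities give

$$
\mathbb E_Nf(r)>D+C\beta^2|m-1|.
$$

Since $|r/m-r|\le\beta^2|m-1|$, it follows that $\mathsf D_f(N^c\|N)=\mathbb E_Nf(r/m)>D$. As $D>0$, the measure $N$ is not a point mass. Hence $a\ne b$, and $N$ is a needle. ∎

**Lemma A.3 (Reduction to maximal slope).** *Let $N$ have a bounded density $q$ on $[a,b]\subset\mathbb R$. Let $h>0$ be continuous with primitive $H$, and let $c$ be absolutely continuous with $|c'|\le h$ almost everywhere. Then*

$$
\mathsf D_f(N^c\|N)\le\sup_{J,\pm}\mathsf D_f\big(N_J^{\pm H}\,\big\|\,N_J\big),
$$

*where $N_J$ is $N$ conditioned on a subinterval $J$ of positive mass.*

*Proof.* All density ratios involved lie in a fixed compact subset of $(0,\infty)$. By uniform approximation on that set, we may assume that $f$ is continuously differentiable.

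The feasible functions $c$, modulo constants, form a convex set that is compact by Arzelà–Ascoli. We may therefore assume that $c$ maximizes the left side. Put

$$
r=\frac{e^c}{\mathbb E_Ne^c},\qquad \gamma=\mathbb E_N[rf'(r)],\qquad k=(f'(r)-\gamma)\,rq,\qquad K(t)=\int_t^bk .
$$

Then $K(a)=K(b)=0$. The derivative of the objective in a Lipschitz direction $\phi$ is

$$
\mathbb E_N\big[f'(r)\,r\,(\phi-\mathbb E_N[r\phi])\big]=\int k\phi=\int K\phi' .
$$

Take $\phi=\tilde c-c$, where $\tilde c'=h\operatorname{sgn}K$. Maximality gives $\int(h|K|-Kc')\le0$. The integrand is nonnegative, so $c'=h\operatorname{sgn}K$ almost everywhere on $\{K\ne0\}$.

Let $J$ be a component of the open set $\{K\ne0\}$. It has positive mass, since $K$ is not constant on it. On $J$ we have $c=\pm H+\text{const}$. Because $K$ vanishes at both endpoints of $J$,

$$
\mathbb E_{N_J}[rf'(r)]=\gamma m_J,\qquad m_J:=\mathbb E_{N_J}r .
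$$

The tangent inequality for $f$ now gives

$$
\mathsf D_f(N_J^{\pm H}\|N_J)=\mathbb E_{N_J}f(r/m_J)\ge\mathbb E_{N_J}\big[f(r)+(m_J^{-1}-1)rf'(r)\big]=\mathbb E_{N_J}\big[f(r)-\gamma(r-1)\big].
$$

On $\{K=0\}$ we have $k=-K'=0$ almost everywhere. So $f'(r)=\gamma$ holds $N$-almost everywhere on this set, and the tangent inequality gives $f(r)-\gamma(r-1)\le f(1)=0$ there. Summing over the components,

$$
\mathsf D_f(N^c\|N)=\mathbb E_N[f(r)-\gamma(r-1)]\le\sum_JN(J)\,\mathsf D_f(N_J^{\pm H}\|N_J).
$$

The divergences are nonnegative and the weights sum to at most one. ∎

The next lemma is the crossing argument of [14, 15], applied to a monotone statistic.

**Lemma A.4 (Reduction to an exponential weight).** *Let $w>0$ be continuous on an open interval $I$. Let $r$ be continuous and strictly increasing, with $\int_I(1+|r|)e^{st}w\,dt<\infty$ for all $s$. Let $\nu_s\propto e^{st}w$ and $N\propto\tilde gw$ be probability measures, where $\tilde g$ is log-concave and compactly supported in $I$. Then there is an $s$ such that $\mathbb E_Nr=\mathbb E_{\nu_s}r$ and*

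$$
\mathbb E_N\phi(r)\le\mathbb E_{\nu_s}\phi(r)\quad\text{for every convex }\phi\text{ on }r(I).
$$

*Proof.* Choose $t_*\in I$ with $r(t_*)=\mathbb E_Nr$. The continuous function

$$
s\mapsto\int_I\big(r(t)-r(t_*)\big)e^{s(t-t_*)}w(t)\,dt
$$

tends to $\pm\infty$ as $s\to\pm\infty$, as one sees by splitting the integral at $t_*$. Let $s$ be a zero, so that the means of $r$ agree.

The ratio $dN/d\nu_s$ is log-concave and compactly supported. The set where it exceeds $1$ is therefore an interval with endpoints $t_1<t_2$ in $I$. Let $A$ be the affine function that agrees with $\phi$ at $r(t_1)$ and $r(t_2)$. Then $\phi(r)-A(r)$ is nonpositive on $[t_1,t_2]$ and nonnegative outside it. The signed measure $\nu_s-N$ has the same sign pattern, so

$$
\int\big(\phi(r)-A(r)\big)\,d(\nu_s-N)\ge0 .
$$

The term $A(r)$ integrates to zero, because the masses and the means agree. ∎

**Upper bounds.** In the setting of Proposition 2, let $0<D<\mathsf D_f(Q^c\|Q)$. Lemmas A.2 and A.3 give a needle $N$ on a line $\lambda$ with $\mathsf D_f(N^{\pm H_\lambda}\|N)>D$. After reversing the orientation if necessary, the sign is $+$.

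Apply Lemma A.4 with $r=e^{H_\lambda}/\mathbb E_Ne^{H_\lambda}$ and $\phi=f$. For the resulting $s$ we have $\mathbb E_{\nu_{\lambda,s}}r=1$, so $r$ is also the density of $\nu_{\lambda,s}^{H_\lambda}$ with respect to $\nu_{\lambda,s}$. Hence $\mathsf D_f(\nu_{\lambda,s}^{H_\lambda}\|\nu_{\lambda,s})>D$.

This proves Proposition 2. The case $h\equiv G$ is the inequality "$\le$" in (2).

**Lower bounds.** Fix a line $\lambda=(\theta_0,u)$. Choose $\xi$ with $\|\xi\|_*=\xi^\top u=1$, and put $t(\theta)=\xi^\top(\theta-\theta_0)$. For $\eta>0$, let $\omega_{s,\eta}$ be the law with density proportional to $e^{st-\eta t^2}w_\lambda(t)$. It exists for every prior, because $w_\lambda$ is bounded.

**Lemma A.5 (Realization by logistic data).** *For any prior and any $R>0$, there are ordinary logistic datasets along which the posterior law of $t(\theta)$ converges to $\omega_{s,\eta}$ in TV.*

*Proof.* Let $a_1,\dots,a_d$ be a basis of $\mathbb R^d$, let $b\in\mathbb R^d$, and set

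$$
\Gamma(\theta)=\exp\Big(b^\top\theta-\sum_j(a_j^\top\theta)^2\Big).
$$

Take $k$ copies of each of the records $(x,y)=(2a_j/\sqrt k,0)$, $(2a_j/\sqrt k,1)$ and $(2b/k,1)$. For large $k$, all covariates have dual norm at most $R$. Since $\sigma(z)=e^{z/2}/(2\cosh(z/2))$, the likelihood is proportional to

$$
g_k(\theta)=e^{b^\top\theta}\cosh(b^\top\theta/k)^{-k}\prod_j\cosh(a_j^\top\theta/\sqrt k)^{-2k},
$$

which converges pointwise to $\Gamma$.

The function $\log\cosh\sqrt z$ is concave and vanishes at $0$, so $k\log\cosh(z/\sqrt k)$ is nondecreasing in $k$. Thus, for $k\ge k_0$,

$$
g_k(\theta)\le4^{dk_0}\exp\Big(b^\top\theta-2\sqrt{k_0}\sum_j|a_j^\top\theta|\Big).
$$

The right side is bounded once $k_0$ is large. By dominated convergence, the posteriors converge in TV to the law proportional to $\Gamma\pi_0$.

Now write $\theta=\theta_0+tu+z$ with $\xi^\top z=0$. For $M>0$, the function $\exp(st-\eta t^2-M\|z\|_2^2/2)$ is a constant multiple of some $\Gamma$. Under the corresponding law, $t$ has density proportional to

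$$
e^{st-\eta t^2}\,\mathbb E\,\pi_0\big(\theta_0+tu+W/\sqrt M\big),
$$

where $W$ is standard Gaussian on $\{z:\xi^\top z=0\}$. The expectation is bounded. As $M\to\infty$, it tends to $w_\lambda(t)$ on $I_\lambda$ and to $0$ outside the closure of $I_\lambda$. Dominated convergence and a diagonal choice finish the proof. ∎

Suppose we append to these datasets one of two alternative records, with likelihoods $\psi_1(t(\theta))$ and $\psi_0(t(\theta))$ taking values in $(0,1]$. An absent record corresponds to $\psi_0\equiv1$. The density ratio of the two posteriors depends only on $t$, so their divergence equals that of the two laws of $t$. Lemma A.5 and lower semicontinuity give

$$
\sup_{\text{datasets}}\mathsf D_f(P\|Q)\ge\mathsf D_f\big(\omega_{s,\eta}^{\log\psi_1}\,\big\|\,\omega_{s,\eta}^{\log\psi_0}\big). \tag{A.1}
$$

A record with $y=1$, $x=\pm R\xi$ and a suitable offset has likelihood $\sigma(\pm Rt-M)$. As $M\to\infty$, the function $e^M\sigma(\pm Rt-M)$ increases to $e^{\pm Rt}$. For a light-tailed prior, let $M\to\infty$ and then $\eta\downarrow0$ in (A.1). Monotone convergence and lower semicontinuity give the lower bounds

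$$
\mathsf D_f(\nu_{\lambda,s+R}\|\nu_{\lambda,s})\ \ \text{for unbounded neighbors},\qquad \mathsf D_f(\nu_{\lambda,s+R}\|\nu_{\lambda,s-R})\ \ \text{for bounded neighbors}.
$$

With $R=G$ and $R=G/2$ respectively, all neighboring posteriors lie in $\mathcal A_G$. Since $\lambda$ and $s$ are arbitrary, this proves (2) and the last assertion of Theorem 1. Formula (3) follows by taking $f(z)=z^\alpha-1$. ∎

### A.2 Proof of Theorem 4

For a compact interval $J\subset I_\lambda$ of positive length, let $\nu_{\lambda,s,J}$ have density proportional to $e^{st}w_\lambda\mathbf 1_J$.

**Lemma A.6 (Segments).** *For every prior, $v=\sup_{\lambda,s,J}\operatorname{Var}(\nu_{\lambda,s,J})$.*

*Proof.* Call the right side $\bar v$. For a light-tailed prior, Lemma A.4 with $r(t)=t$ gives $\bar v\le v$, and letting $J\uparrow I_\lambda$ gives $v\le\bar v$.

It remains to show that $\bar v<\infty$ implies light tails. Since $w_\lambda$ is bounded and orientations can be reversed, it suffices to consider $[0,\infty)\subset I_\lambda$ and to bound

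$$
\Lambda_k(s)=\log\int_0^ke^{st}w_\lambda\,dt
$$

as $k\to\infty$. Both $\Lambda_k(-1)$ and $\Lambda_k'(-1)$ have finite limits, and $\Lambda_k''\le\bar v$. Taylor's formula therefore bounds $\Lambda_k(s)$ for each $s$. ∎

We also need one inequality. Let $(\nu_s)$ be a one-dimensional exponential family with finite log-partition function $\Lambda$, and let $T,T'$ be independent draws from $\nu_s$. Since $\cosh\sqrt z$ is convex,

$$
-2\log\int\sqrt{d\nu_{s+G/2}\,d\nu_{s-G/2}}=\log\mathbb E\cosh\frac{G(T-T')}2\ge\log\cosh\Big(G\sqrt{\Lambda''(s)/2}\Big). \tag{A.2}
$$

The left side is the Rényi divergence of order $1/2$. It is at most $D_\alpha$ for $\alpha>1$, and at most $-2\log(1-\mathrm{TV})$.

We first prove parts 1–3 assuming $v<\infty$.

**Part 1.** Let $Q$ be as in Definition 3, and let $c$ be bounded and $G$-Lipschitz. For $\gamma\ne0$, apply Theorem 1 with $f=-\log$ and Lipschitz constant $|\gamma|G$:

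$$
\log\mathbb E_Qe^{\gamma(c-\mathbb E_Qc)}\le\sup_{\lambda,s}\big\{\Lambda_\lambda(s+|\gamma|G)-\Lambda_\lambda(s)-|\gamma|G\Lambda_\lambda'(s)\big\}\le\frac{\gamma^2G^2v}2 .
$$

For unbounded $c$, apply this to its truncations. Their variances are at most $G^2v$, so $c\in L^2(Q)$ and their means converge to $\mathbb E_Qc$. Fatou's lemma gives the bound for $c$.

Conversely, let $\bar\sigma^2$ be a valid proxy and let $\gamma>0$. Every pair in $\mathcal A_{\gamma G}$ has the form $(Q^{\gamma c},Q)$ with $c$ being $G$-Lipschitz, and $e^c$ is $Q$-integrable by the previous paragraph. The equality in Theorem 1 then shows that the supremum above is at most $\gamma^2\bar\sigma^2/2$. Letting $\gamma\downarrow0$ gives $G^2\Lambda_\lambda''(s)\le\bar\sigma^2$ for all $\lambda,s$.

**Part 2.** The function $\Lambda_\lambda(s)-vs^2/2$ is concave. Hence the numerator in (3) is at most $\alpha(\alpha-1)G^2v/2$, which gives the upper bound. The lower bound follows from (A.2). For fixed $\lambda,s$, the expression in (3) is $\alpha G^2\Lambda_\lambda''(s)/2+o(G^2)$. Together with the upper bound, this gives the limit.

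**Part 3.** Fix $\lambda$ and $t_0\in I_\lambda$, and put $p(s)=\nu_{\lambda,s}(t>t_0)$. This function increases from $0$ to $1$, and

$$
0<p'=\operatorname{Cov}(t,\mathbf 1_{t>t_0})\le\sqrt{v\,p(1-p)} .
$$

Let $y=-\log p$. It is $\Lambda_\lambda$ minus a convex function, so $y''\le v$. Consequently,

$$
\big(y'^2-2vy\big)'=2y'(y''-v)\ge0 .
$$

At the point $s_0$ where $p=1/2$, we have $y'^2\le v$ and $y=\log2$. Thus, for $s\le s_0$,

$$
(p'/p)^2\le v\big(1-2\log(2p)\big). \tag{A.3}
$$

Write $p=\Phi(-z)$ with $z\ge0$, and let $\zeta(z)=\varphi(z)/\Phi(-z)$ be the normal hazard rate. It is convex [21], and $\zeta'=\zeta(\zeta-z)$. Hence $\zeta'(z)\ge\zeta'(0)=2/\pi$ for $z\ge0$. It follows that

$$
1-2\log\big(2\Phi(-z)\big)\le\frac\pi2\,\zeta(z)^2,
$$

because the two sides agree at $0$ and have derivatives $2\zeta$ and $\pi\zeta\zeta'$.

Substituting in (A.3) gives $p'\le\sqrt{\pi v/2}\,\varphi(z)$, that is, $(\Phi^{-1}\circ p)'\le\sqrt{\pi v/2}$. Reversing the line gives the same bound for $s\ge s_0$. With $\mu=G\sqrt{\pi v/2}$, we obtain

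$$
p(s+G)\le\Phi\big(\Phi^{-1}(p(s))+\mu\big).
$$

The density ratio of $\nu_{\lambda,s+G}$ to $\nu_{\lambda,s}$ is increasing, so $\delta_\varepsilon$ is attained on a set $\{t>t_0\}$ or on the empty set. Every line pair therefore obeys the $\mu$-GDP inequalities, and Theorem 1 transfers them to $\mathcal A_G$.

For optimality, take the prior $\frac12\mathcal N(-1,\tau^2)+\frac12\mathcal N(1,\tau^2)$ on $\mathbb R$. Here $\Lambda(s)=\tau^2s^2/2+\log\cosh s$, so $v=1+\tau^2$. By Fatou's lemma,

$$
\liminf_{G\downarrow0}\frac{\mathrm{TV}(\nu_G,\nu_0)}G\ge\frac12\mathbb E_{\nu_0}|t|\ge\frac12 .
$$

On the other hand, $\mu$-GDP implies $\mathrm{TV}\le\mu/\sqrt{2\pi}$. A guarantee $\mu=CG\sqrt v$ for all $G$ thus requires $C\sqrt{1+\tau^2}\ge\sqrt{\pi/2}$. Let $\tau\downarrow0$.

**The equivalence.** Parts 2 and 3 show that (a) implies (b) and (c). Condition (b) implies (d) directly, and (c) implies (d) by the conversion from Rényi DP to $(\varepsilon,\delta)$-DP [18].

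Assume (d), and put $\kappa=e^{-\varepsilon}(1-\delta)>0$. Posteriors that differ in one label satisfy

$$
1-\mathrm{TV}=\int\min(dP,dQ)\ge e^{-\varepsilon}\int\min(dP,e^\varepsilon dQ)\ge\kappa .
$$

Fix $\lambda$ and $\eta>0$. The two labels of a record with covariate $G\xi$ have likelihoods $\psi_1(t)=\sigma(Gt+G\xi^\top\theta_0)$ and $\psi_0=1-\psi_1$. Their ratio is proportional to $e^{Gt}$. Let $\tilde\omega_s$ be the law proportional to $\psi_0\,\omega_{s,\eta}$. Then $\tilde\omega_{s+G}$ is proportional to $\psi_1\,\omega_{s,\eta}$, and (A.1) gives

$$
\mathrm{TV}(\tilde\omega_{s+G},\tilde\omega_s)\le1-\kappa\qquad\text{for all }s .
$$

By (A.2), $\operatorname{Var}(\tilde\omega_s)\le v_0:=2G^{-2}\operatorname{arcosh}^2(\kappa^{-2})$ for all $s$. The derivative of the mean in $s$ is the variance, so the means of $\tilde\omega_s$ and $\tilde\omega_{s+G}$ differ by at most $Gv_0$. Since $\psi_0+\psi_1=1$, the law $\omega_{s,\eta}$ is a mixture of these two laws. Hence

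$$
\operatorname{Var}(\omega_{s,\eta})\le v_1:=v_0+G^2v_0^2/4\qquad\text{for all }s .
$$

Apply Lemma A.4 with $w=e^{-\eta t^2}w_\lambda$ and $r(t)=t$. It gives the same variance bound for $\omega_{s,\eta}$ conditioned on any compact interval $J\subset I_\lambda$. Letting $\eta\downarrow0$ yields $\operatorname{Var}(\nu_{\lambda,s,J})\le v_1$. By Lemma A.6, $v\le v_1<\infty$. ∎

### A.3 Proof of Proposition 5

Write the density of $\nu=\nu_{\lambda,s,J}$ as $e^{-U}$ on $J$. Adding an affine function does not change midpoint gaps, so $U$ has the same gaps as $V$ along $\lambda$.

**Upper bound.** Assume $r_0<\infty$, and let $|t-t'|>kr_0$ for an integer $k\ge1$. Divide the interval between $t$ and $t'$ into $2k$ equal steps, with nodes $t_{-k},\dots,t_k$. Then

$$
U(t_{-k})+U(t_k)-2U(t_0)=\sum_{|j|<k}(k-|j|)\big[U(t_{j-1})+U(t_{j+1})-2U(t_j)\big]\ge k^2,
$$

since each bracket is a midpoint gap for two points more than $r_0$ apart.

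The Prékopa–Leindler inequality [22] states that $\int F\ge(\int F_0\int F_1)^{1/2}$ for nonnegative measurable functions with $F(\frac{t+t'}2)\ge\sqrt{F_0(t)F_1(t')}$ for all $t,t'$. Let $m$ be the median of $\nu$. Apply the inequality, with all functions set to zero off $J$, to

$$
F=e^{-k^2/2}e^{-U},\qquad F_0=e^{-U}\mathbf 1_{t\le m},\qquad F_1=e^{-U}\mathbf 1_{t>m+kr_0}.
$$

It gives $\nu(t>m+kr_0)\le2e^{-k^2}$, and the left tail is bounded in the same way. Therefore

$$
\operatorname{Var}(\nu)\le\mathbb E_\nu(t-m)^2\le r_0^2\Big(4+4\sum_{k\ge2}(2k+1)e^{-k^2}\Big)<5r_0^2 .
$$

**Lower bound.** Let $V$ be convex, and let $J$ be a segment of length $a>0$ with midpoint gap at most $1$. Choose $s$ so that $U$ takes the same value $U_0$ at both endpoints. The concave function $U_0-U$ vanishes at the endpoints and is at most $1/2$ at the midpoint, so it lies in $[0,1]$. The density of $\nu$ is therefore at least $1/(ea)$ on $J$, and $\operatorname{Var}(\nu)\ge a^2/(12e)$.

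Lemma A.6 turns these two estimates into the stated bounds on $v$. ∎

### A.4 Proof of Propositions 7–9

**Proof of Proposition 7.** On a chord of length $a$, let $T,T'$ be independent draws from $\nu_{\lambda,s}$. The density of $|T-T'|$ at $z\in(0,a)$ is proportional to $\sinh(|s|(a-z))$ if $s\ne0$, and to $a-z$ if $s=0$. The ratio of the first to the second decreases in $z$. Hence $|T-T'|$ is stochastically largest at $s=0$, where $T$ is uniform. We have

$$
\operatorname{Var}(\nu_{\lambda,s})=\tfrac12\mathbb E(T-T')^2,\qquad D_2(\nu_{\lambda,s}\|\nu_{\lambda,s-G})=\log\mathbb E\cosh\big(G(T-T')\big).
$$

Their maxima over $s$ are therefore $a^2/12$ and $2\log\frac{\sinh(Ga/2)}{Ga/2}$. Both increase with $a$, and chord lengths have supremum $B$. Theorems 1 and 4 give the claims. ∎

**Proof of Proposition 8.** Each $w_\lambda$ is a positive mixture of densities $\mathcal N(u^\top(m-\theta_0),\tau^2)$. Thus

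$$
\Lambda_\lambda(s)=\tau^2s^2/2+\Lambda_0(s),
$$

where $\Lambda_0$ is the log-Laplace transform of a finite measure on an interval of length at most $B$. In particular, $\Lambda_0''\le B^2/4$.

The expression in (3) is linear in $\Lambda_\lambda$. The quadratic term contributes $\alpha G^2\tau^2/2$. The term $\Lambda_0$ contributes the Rényi divergence between two tilts whose log-ratio has range at most $GB$, and this is at most $\varepsilon_{\rm ub}(\alpha,GB)$.

For two components, take $u$ parallel to the difference of the centers. The measure then has two atoms at distance $B$. As $s$ varies, the tilted mass of the upper atom takes every value $p\in(0,1)$. This realizes both the variance $B^2/4$ and the maximum in (5). ∎

**Proof of Proposition 9.** If the prior is not light-tailed, then $\varepsilon_d^*=\infty$ by Theorem 4. We may therefore assume light tails when proving lower bounds.

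*Part 1.* Suppose $m>0$. Every $-\log w_\lambda$ has second derivative at least $m$. A density $e^{-U}$ on $\mathbb R$ with $U''\ge m$ has variance at most $1/m$ [22]. So $v\le1/m$, and (4) gives $\varepsilon_d^*\le\alpha G^2/(2m)$.

For the lower bound, with any $m$, fix $z$ with $V_1''(z)>0$. Take $\theta_0=z\mathbf 1$, $u=\mathbf 1/\sqrt d$, $s=\sqrt d\,V_1'(z)$ and $J=[-M,M]$. The density of $\nu_{\lambda,s,J}$ is proportional to

$$
\exp\Big(-d\big[V_1(z+t/\sqrt d)-V_1(z)-V_1'(z)\,t/\sqrt d\big]\Big),
$$

which converges uniformly on $J$ to $e^{-V_1''(z)t^2/2}$. By Theorem 1 and Lemma A.4 with $r\propto e^{Gt}$,

$$
\varepsilon_d^*\ge D_\alpha(\nu_{\lambda,s+G,J}\|\nu_{\lambda,s,J}).
$$

Letting $d\to\infty$ and then $M\to\infty$ gives $\liminf_d\varepsilon_d^*\ge\alpha G^2/(2V_1''(z))$. The function $V_1''$ is continuous, and it is positive somewhere because $e^{-V_1}$ is integrable. The infimum of its positive values is therefore $\max(m,0)$, which proves both cases.

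*Part 2.* The potential $V$ is concave on a diagonal segment $J$ of length $a\sqrt d$. Center $J$ at $0$, and choose $s$ so that $\nu_{\lambda,s,J}$ has mean $0$. Its density is convex, so the even part of the density is nondecreasing in $|t|$. Its variance is therefore at least that of the uniform law on $J$. Lemma A.6 gives $v\ge a^2d/12$. The claim follows from Theorem 4 and $\log\cosh z\ge z-\log2$.

*Part 3.* On each line, $-\log w_\lambda(t)=t^2/(2\tau^2)+bt+W(t)$ for a constant $b$ and a function $W$ with $|W'|\le K\sum_j|u_j|\le K\sqrt d$. The prior is thus light-tailed. Integration by parts under $\nu_{\lambda,s}$ gives

$$
\big|\Lambda_\lambda'(s)-\tau^2(s-b)\big|=\tau^2\,|\mathbb E\,W'|\le K\tau^2\sqrt d .
$$

The expression in (3) equals

$$
\frac1{\alpha-1}\int_{s+G}^{s+\alpha G}\Lambda_\lambda'-\int_s^{s+G}\Lambda_\lambda' .
$$

The affine part of $\Lambda_\lambda'$ contributes $\alpha G^2\tau^2/2$, and the remainder contributes at most $2GK\tau^2\sqrt d$. ∎
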